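# THE EXACT INEFFICIENCY OF THE DISCREPANCY PRINCIPLE AND ITS CALIBRATION BY GENERALISED MAXIMUM LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

A linear operator equation is solved by regularisation from $n$ noisy observations, with the parameter chosen so that the mean squared residual equals a given level. Lukas proved that an "expected" version of this discrepancy principle has bounded inefficiency for certain classes of solutions. We treat the estimate actually computed from the data. We assume independent errors with more than two moments, eigenvalues of polynomial order $r>1$, and a non-degenerate signal whose optimal parameter lies well within the range of the eigenvalue estimates. The inefficiency is then bounded in probability if and only if the level differs from the *realised* mean squared noise by at most the order of the minimum risk. With four moments, a residual variance computed by generalised maximum likelihood (GML) always meets this condition. For eigenvalues that follow an asymptotic power law, and under a quadrature condition on the design, we find the exact worst-case inefficiency over the regularisation space. It is the same for the expected estimate and for the GML-calibrated one, and equals $1.777\ldots$ for cubic smoothing splines. Under the quadrature condition we also find the exact smoothness threshold for oversmoothing.

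## 1. INTRODUCTION

Suppose that $f_0$ is to be recovered from observations

$$y_i=g_i+\varepsilon_i,\qquad g_i=Kf_0(x_i),\qquad i=1,\dots,n,$$

where $K$ is a linear operator and the errors have mean $0$ and variance $\sigma^2$. The regularised solution $f_{n\lambda}$ minimises

$$n^{-1}\sum_{i=1}^n(Kf(x_i)-y_i)^2+\lambda\|Pf\|_W^2\tag{1.1}$$

over a Hilbert space $W$. Here $P$ is an orthogonal projection whose null space has finite dimension $m$. The vector of fitted values is $Ay$, where $A=A(\lambda)$ is the influence matrix.

Two classical ways of choosing $\lambda$ will concern us. The first uses the discrepancy $D(\lambda)=n^{-1}\|(I-A)y\|^2$, which increases with $\lambda$. For a *level* $\tau$, put

$$\hat\lambda(\tau)=\sup\{\lambda\in[0,\infty]:D(\lambda)\le\tau\},\qquad \sup\emptyset=0.$$

This is the discrepancy principle of Morozov [17], and with random errors the customary level is $\sigma^2$. Its "expected" version $\lambda_D$ solves $ED(\lambda)=\sigma^2$. The second is the GML estimate $\hat\lambda_M$ of Anderssen and Bloomfield [1] and Wahba [22], which minimises

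$$M(\lambda)=y^T(I-A)y\,\big/\,[{\det}^+(I-A)]^{1/(n-m)},$$

where $\det^+$ is the product of the non-zero eigenvalues. As in [15], this minimum is taken over $\lambda\ge\lambda_n$, for a sequence $\lambda_n\to0$ described in section 2.

Let $R(\lambda)=n^{-1}\|Ay-g\|^2$. Let $\lambda_R$ be any minimiser of the risk $ER(\lambda)$ over $[0,\infty]$, and write $R^*=ER(\lambda_R)$. The inefficiencies of $\lambda_D$ and of a random estimate $\hat\lambda$ are

$$I_{D/R}=\frac{ER(\lambda_D)}{R^*},\qquad \mathcal I(\hat\lambda)=\frac{R(\hat\lambda)}{\min_\lambda R(\lambda)}.$$

We call $\hat\lambda$ weakly asymptotically optimal (ao) if $\mathcal I(\hat\lambda)=O_P(1)$. Smoothness is measured in the spaces $W_\beta$ of section 2, where $W_1=W$.

Extending work of Wahba [21] and of Davies and Anderssen [8], Lukas [15, Theorem 3.2] proved that $I_{D/R}=O(1)$ if $f_0\in W_2$, or if $f_0$ is rougher and attains a certain bias bound. The theorem gives no constant, and $\lambda_D$ cannot be computed from the data. The computable estimate $\hat\lambda(\sigma^2)$ is rather variable [16]. For Gaussian and sub-Gaussian errors, Blanchard, Hoffmann and Reiß [3] and Celisse and Wahl [6] bound its risk, with no smoothness condition, by a multiple of $R^*+\sigma^2n^{-1/2}$. The second term dominates whenever $f_0\in W$. A related lower bound is given in [4].

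This term can be reduced or removed by changing the discrepancy. The residual is smoothed in [5, 6], and at several scales by Nguyen and Mücke [18], who obtain minimax rates. Jahn [11] varies the discretisation and obtains an oracle inequality for spectral cut-off with known noise level.

We keep the discrepancy unchanged and ask which levels work. Theorem 3.1 gives a complete answer under Assumptions 1–3 below, which involve no smoothness class. For an arbitrary random level $\tau_n$, the estimate $\hat\lambda(\tau_n)$ is weakly ao if and only if

$$\tau_n-n^{-1}\|\varepsilon\|^2=O_P(R^*).$$

It is asymptotic to $\lambda_D$ if and only if the same holds with $o_P$. The idea that the level should estimate $n^{-1}\|\varepsilon\|^2$ rather than $\sigma^2$ is not ours. Stankewitz [19] uses it, with a scaled Lasso pilot, to prove upper bounds for boosting in sparse linear models; see also [10].

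In Theorem 3.2 we show that, for eigenvalues following an asymptotic power law of order $r$, $\limsup I_{D/R}\le C_r$, where

$$C_r=\max\Big\{c_r,\frac{2r}{r+1}\Big\},\qquad c_r=\frac{4r^2}{(r-1)(2r+1)}\Big(\frac{r-1}{2r(r+1)}\Big)^{1/(2r+1)}.\tag{1.2}$$

For example, $C_2=1.946\ldots$ and $C_4=1.777\ldots$. The value $c_r$ is the limit for smooth $f_0$, and calculations of that kind go back to [21, 8, 9]. The point here is the bound for all signals, together with its sharpness.

In [15, Theorem 3.4], $\lambda_D$ is shown to oversmooth if $f_0\in W_3$, the risk has a single local minimum, and a Green's function condition holds. In the operator framework of that paper, Theorem 3.3 shows that $f_0\in W_2$ alone gives $\lambda_D>2\lambda_R$ eventually. If $\lambda_n=o(n^{-r/(r+1)})$, it also shows that no $W_\beta$ with $\beta<2$ guarantees oversmoothing.

Section 4 supplies a level that can be computed without knowing $\sigma^2$:

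$$\hat\tau=\frac{\|(I-A(\hat\lambda_M))y\|^2}{\operatorname{tr}(I-A(\hat\lambda_M))^2},\qquad \hat\lambda_{DM}=\hat\lambda(\hat\tau).\tag{1.3}$$

GML is known to undersmooth when $f_0\in W_\beta$, $\beta>1$. See [22, 15] for the expected estimate, and Szabó, van der Vaart and van Zanten [20] for Gaussian white noise. Theorem 4.1 extends this, in the operator framework, to $\hat\lambda_M$ and $\beta=1$. This defect makes GML a good pilot. With four moments, Theorem 4.2 shows that $\hat\lambda_{DM}$ is weakly ao for every signal allowed by Assumption 3, with no $n^{-1/2}$ term. Under the operator, power law and range conditions just mentioned, its exact worst-case inefficiency on $W$ is again $C_r$. For power laws with $r\ge3$, Theorem 4.3 finds the exact constant over all allowed signals.

These results concern the output error, and we do not treat the stronger input norms of [15]. Generalised cross-validation has inefficiency tending to $1$ [13, 14], so $\hat\lambda_{DM}$ is not offered as a more efficient method. Our purpose is to determine what the discrepancy principle achieves.

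## 2. PRELIMINARY RESULTS

We write $\lesssim$ for inequality up to a constant independent of $n$ and $\lambda$, $\approx$ for two such inequalities, and $\sim$ for a ratio tending to $1$. Throughout, $n$ is sufficiently large. Rescaling the data, we take $\sigma=1$ in all calculations.

There are orthonormal vectors $\mathbf w_\nu$ and numbers $\lambda_{1n}\ge\dots\ge\lambda_{n-m,n}\ge0$ such that (see [22])

$$I-A=\sum_{\nu=1}^{n-m}a_\nu\mathbf w_\nu\mathbf w_\nu^T,\qquad a_\nu=a_\nu(\lambda)=\frac{n\lambda}{n\lambda+\lambda_{\nu n}}.$$

Values at $\lambda=0$ and $\infty$ are defined as limits. Note that $\lambda a_\nu'=a_\nu(1-a_\nu)$. With $g_{\nu n}=g^T\mathbf w_\nu$, define

$$B=\sum g_{\nu n}^2a_\nu^2,\qquad J=\sum g_{\nu n}^2a_\nu,\qquad N_j=\operatorname{tr}A^j\quad(j=1,2),$$

$$T=2N_1-N_2=n-\sum a_\nu^2,\qquad \Psi=B-T,\qquad H=B+N_1,\qquad k_n=nR^*.$$

Then

$$nER=B+N_2,\qquad n(ED-1)=\Psi,\qquad nER(\lambda_D)=2N_1(\lambda_D).\tag{2.1}$$

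The functions $B$, $J$ and $\Psi$ increase with $\lambda$, while $N_1$, $N_2$ and $T$ decrease. Also $N_1\le T\le2N_1$. Termwise differentiation shows that $B$ is concave in $\lambda^2$, that $B(t\lambda)\ge\min\{1,t^2\}B(\lambda)$, and that $|d\log ER/d\log\lambda|\le2$.

**ASSUMPTION 1.** The errors are independent, with mean $0$ and variance $\sigma^2>0$, and $E|\varepsilon_i|^p$ is uniformly bounded for some $p>2$.

**ASSUMPTION 2.** We have $\sum_\nu\lambda_{\nu n}\lesssim n$. There are $\alpha=1/r\in(0,1)$ and $\lambda_n\to0$, with $\lambda_n^{-\alpha}=o(n)$, such that $N_1\approx N_2\approx\lambda^{-\alpha}$ on $[\lambda_n,1]$.

**ASSUMPTION 3.** The signal, which may vary with $n$, satisfies $\sum_\nu g_{\nu n}^2\approx n$ and $nR^*=o(\lambda_n^{-\alpha})$.

A relation holds *for small $\lambda$* if it holds uniformly on $[\lambda_n,\epsilon_n]$ for every sequence $\epsilon_n\to0$. We call the spectrum *regular* if, for some $\ell>0$,

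$$N_1\sim\ell\lambda^{-\alpha},\qquad N_2\sim(1-\alpha)\ell\lambda^{-\alpha}\qquad\text{for small }\lambda.$$

In that case $T\sim(1+\alpha)N_1$.

Statements about smoothness use the framework of [7, 15]. Let $F$ be a distribution function on $[0,1]$ with density bounded away from $0$ and $\infty$. Put $(h,h')_0=\int Kh\,Kh'\,dF$ and $(h,h')_n=n^{-1}\sum Kh(x_i)Kh'(x_i)$. When $K:W\to L^2(F)$ is injective and compact, $W$ has a basis in which

$$\|h\|_0^2=\sum h_\nu^2,\qquad \|Ph\|_W^2=\sum\gamma_\nu h_\nu^2.$$

The space $W_\beta$ has squared norm $\|h\|_\beta^2=\sum(1+\gamma_\nu)^\beta h_\nu^2$.

**ASSUMPTION 4.**

(a) $K:W\to L^2(F)$ is injective and compact with dense range, the functionals $h\mapsto Kh(x)$ are uniformly bounded, and $\gamma_\nu\approx\nu^r$ for $\nu>m$.

(b) For some $s\in(0,1-\alpha)$, finitely many $\rho_j\in[0,s]$, and $d_n$ with $d_n^2\lambda_n^{-(s+1)}\to0$,
$$|(h,h')_0-(h,h')_n|\le d_n\sum_j\|h\|_{\rho_j}\|h'\|_{s-\rho_j},\qquad h,h'\in W.$$

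(c) $f_0\in W$ is fixed and $Pf_0\ne0$.

Under (a) and (b), Theorems 4.1 and 4.3 of [14] state that

$$N_j(\lambda)\sim\sum_\nu(1+\lambda\gamma_\nu)^{-j}\quad\text{uniformly in }\lambda\ge\lambda_n.\tag{2.2}$$

Lemma 4.4 of [14] shows that $n^{-1}\sum g_{\nu n}^2$ has a positive limit if $f_0\in W_s$ lies outside the null space of $P$. The uniform bound in (a) gives $\sum\lambda_{\nu n}\lesssim n$. For such $f_0$, Assumptions 2 and 3 therefore reduce to $\lambda_n^{-\alpha}=o(n)$ and $k_n=o(\lambda_n^{-\alpha})$. The first is assumed in [15]. By (2.1), the second follows from the hypothesis $\lambda_D\ge\lambda_n$ made there, once $\lambda_n$ is divided by a slowly growing factor.

If $\gamma_\nu\sim c\nu^r$, comparison of (2.2) with $\int_0^\infty(1+x^r)^{-j}dx$ shows that the spectrum is regular.

Some results also use the range condition

$$\lambda_n=o(\bar\lambda),\qquad\text{where }\bar\lambda=n^{-r/(r+1)}.\tag{2.3}$$

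For $f_0\in W$, comparison with $f_0$ in (1.1) gives $B\le J\le n\lambda\|Pf_0\|_W^2$. Hence $k_n\lesssim n\bar\lambda=\bar\lambda^{-\alpha}$ if $\bar\lambda\ge\lambda_n$. So Assumptions 2 and 4 with (2.3) imply Assumption 3.

For example, consider cubic spline smoothing at equally spaced points. All the conditions on the operator and design hold, including regularity and (2.3), with $r=4$, $s=1/2$, $d_n\approx n^{-1}$ and $\lambda_n=n^{-1}$.

**LEMMA 2.1.** *Under Assumptions 2 and 3:*

*(a) $B\gtrsim n\min\{1,\lambda^2\}$, $k_n\gtrsim n^{1/(2r+1)}$, and $H\approx B+N_2$ on $[\lambda_n,\infty]$.*

*(b) For each $C$, uniformly on the set where $B+N_2\le Ck_n$, we have $\lambda\to0$, $\lambda/\lambda_n\to\infty$ and $H\lesssim k_n$.*

*(c) $\Psi(0)<0<\Psi(\infty)$. On $[0,\infty]$ we have $|\Psi|\le2H$ and $k_n\le H\le|\Psi|+O(k_n)$.*

*(d) For some $c>0$, $\sum a_\nu(1-a_\nu)^2\approx\sum a_\nu^2(1-a_\nu)\approx\lambda^{-\alpha}$ on $[\lambda_n,c]$.*

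PROOF: Since $\lambda_{1n}\lesssim n$, we have $a_\nu\gtrsim\min\{1,\lambda\}$. This gives the bound on $B$ and, with Assumption 2, the estimate of $H$. On the set in (b), $B=o(n)$ and $N_2=o(\lambda_n^{-\alpha})$, and (b) follows. In particular,

$$k_n\gtrsim n\lambda_R^2+\lambda_R^{-\alpha}\gtrsim n^{1/(2r+1)}.$$

For (c), note that $B(0)\le k_n=o(T(0))$ and $T(\infty)=m=o(B(\infty))$. The bounds $|\Psi|\le2H$ and $k_n\le H$ are immediate. The last bound is a balancing argument, as in [3, 6]. Every $\lambda$ satisfies $B(\lambda)\le B(\lambda_R)$ or $T(\lambda)\le T(\lambda_R)$, so

$$H\le B+T=|\Psi|+2\min\{B,T\}\le|\Psi|+O(k_n).$$

For (d), choose $t>1$ such that $N_2(t\lambda)\le N_2(\lambda)/2$ on $[\lambda_n,1/t]$. Since $1-a_\nu(t\lambda)=(1-a_\nu)/(1+(t-1)a_\nu)$, the Cauchy–Schwarz inequality gives

$$N_2/2\le N_2(\lambda)-N_2(t\lambda)\le2t\sum a_\nu(1-a_\nu)^2\le2t\Big(N_2\sum a_\nu^2(1-a_\nu)\Big)^{1/2}.$$

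Both sums in (d) are at most $N_1$. □

Next we control the random terms uniformly in $\lambda$, using the ordering of the smoothers in the manner of Kneip [12]. For $j=1,2$, put $Q_j=\varepsilon^TA^j\varepsilon$ and $X_j=\varepsilon^T(I-A)^jg$.

**LEMMA 2.2.** *Suppose that Assumption 1 holds, and let $\delta=\min\{p/2-1,p/4\}$. For each $\eta\in(0,1)$ there is a random variable $Z\ge0$, with $\Pr(Z>x)\le C_\eta x^{-\delta}$ uniformly in $n$, such that*

$$|Q_j-N_j|\le\eta N_j+Z,\qquad|X_j|\le\eta B+Z\qquad(j=1,2,\ 0\le\lambda\le\infty).$$

PROOF: Whittle's inequalities [23] give $E|v^T\varepsilon|^p\lesssim\|v\|^p$ for a fixed vector $v$. If $p\ge4$, they also give $E|\varepsilon^TG\varepsilon-\operatorname{tr}G|^{p/2}\lesssim(\operatorname{tr}G^2)^{p/4}$ for symmetric $G$.

Let $0\le G\le I$ and $p<4$. By the von Bahr–Esseen inequality [2],

$$E\Big|\sum G_{ii}(\varepsilon_i^2-1)\Big|^{p/2}\le2\sum G_{ii}^{p/2}E|\varepsilon_i^2-1|^{p/2}\lesssim\operatorname{tr}G,$$

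and the off-diagonal part of the form has variance at most $2\operatorname{tr}G$. For every $p>2$, therefore,

$$E|Q_j-N_j|^{p/2}\lesssim(1+N_j)^{p/2-\delta}.$$

Fix $x\ge1$ and put $v(\lambda)=\eta N_j(\lambda)+x$. Choose a grid running from $\infty$ to $0$ along which $v$ grows by the factor $1+\eta/4$ at each step, the last factor possibly being smaller. At a grid point, $|Q_j-N_j|>v/4$ has probability $O(v^{-\delta})$, and these probabilities sum to $O(x^{-\delta})$. Between adjacent grid points, $N_j$ changes by at most a quarter of the smaller value of $v$. As $Q_j$ and $N_j$ are monotone, $|Q_j-N_j|\le v$ for all $\lambda$ outside the exceptional events.

For $a,b\in[0,1]$ we have $(a^j-b^j)^2\le|a^2-b^2|$. Hence

$$E|X_j(\lambda)-X_j(\lambda')|^p\lesssim|B(\lambda)-B(\lambda')|^{p/2},\qquad E|X_j(0)|^p\lesssim B(0)^{p/2}.$$

Since $p/2>1$, Kolmogorov's chaining bound, with $B$ as the time variable, gives $E\sup_{B\le x}|X_j|^p\lesssim x^{p/2}$. If $|X_j|>\eta B+x$ somewhere, then $\sup_{B\le2^ix}|X_j|>\eta2^{i-1}x$ for some $i\ge0$. By Markov's inequality this has probability $O(x^{-p/2})$.

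Now take $Z$ to be the least non-negative number for which the stated inequalities hold. □

Direct expansion gives

$$nR=B+Q_2-2X_1+2X_2,\qquad nD-\|\varepsilon\|^2=B+2X_2-2Q_1+Q_2.\tag{2.4}$$

Under Assumptions 1–3 we have $H\ge B+N_2\ge k_n\to\infty$. As $\eta$ is arbitrary, it follows that, uniformly on $[0,\infty]$,

$$R=(1+o_P(1))ER,\qquad nD-\|\varepsilon\|^2=\Psi+o_P(H).\tag{2.5}$$

The last lemma compares discrete and continuous quantities by a perturbation argument of the type used in [7, 14]. Let $f_\nu$ be the coefficients of $f_0$, and put

$$b_\infty^2(\lambda)=\sum f_\nu^2\Big(\frac{\lambda\gamma_\nu}{1+\lambda\gamma_\nu}\Big)^2,\qquad L(\lambda)=\|Kf_{n\lambda}-Kf_0\|^2_{L^2(F)}.$$

**LEMMA 2.3.** *Under Assumptions 1–4:*

*(a) $B\sim nb_\infty^2$ uniformly on $[\lambda_n,1]$.*

*(b) For small $\lambda$, $B=o(n\lambda)$ and $J\sim n\lambda\|Pf_0\|_W^2$.*

*(c) Uniformly on $[\lambda_n,\infty)$, $EL/ER\to1$, and $L/R\to1$ in probability.*

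PROOF: Let $\lambda\in[\lambda_n,1]$ and $[h]^2=\|h\|_0^2+\lambda\|Ph\|_W^2$. Then $\|h\|_\rho^2\le\lambda^{-\rho}[h]^2$ for $0\le\rho\le1$. Hölder's inequality gives $\|h\|_{\rho_j}\|h\|_{s-\rho_j}\le\|h\|_0\|h\|_s$. So Assumption 4(b) implies

$$|(h,h')_0-(h,h')_n|\le\theta[h][h'],\qquad\big|\|h\|_0-\|h\|_n\big|\le\theta[h],\tag{2.6}$$

where $\theta=O(d_n\lambda^{-s/2})=o(\lambda^{1/2})$ uniformly.

Let $e_n=Ef_{n\lambda}-f_0$, and let $e$ have coefficients $-f_\nu\lambda\gamma_\nu/(1+\lambda\gamma_\nu)$. Then $\|e\|_0=b_\infty\gtrsim\lambda$ and $[e]^2\le\lambda\|Pf_0\|_W^2$. By dominated convergence, $[e]^2=o(\lambda)$ as $\lambda\to0$. The normal equations read

$$(e_n,h)_n+\lambda(Pe_n,h)_W=-\lambda(Pf_0,h)_W=(e,h)_0+\lambda(Pe,h)_W.$$

Taking $h=e_n-e$ and using (2.6), we find $(1-\theta)[e_n-e]\le\theta[e]=o(\lambda)$. Therefore

$$\big|\|e_n\|_n-b_\infty\big|\le\theta[e_n]+[e_n-e]=o(\lambda),$$

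which proves (a). For small $\lambda$ we have $[e_n]^2=o(\lambda)$. Since $J/n=\|e_n\|_n^2+\lambda\|Pf_0+Pe_n\|_W^2$, (b) follows.

For (c), let $\lambda\ge\lambda_n$, and use (2.6) with the parameter $\lambda'=\min\{\lambda,1\}$ and $h=f_{n\lambda}-f_0$. We have $\|PEf_{n\lambda}\|_W\le\|Pf_0\|_W$ and

$$\lambda\|P(f_{n\lambda}-Ef_{n\lambda})\|_W^2=(Q_1-Q_2)/n.$$

Hence $[h]^2\lesssim R+\lambda'+Q_1/n$, and

$$(L^{1/2}-R^{1/2})^2\le o(1)\,(R+\lambda'^2+Q_1/n).$$

By Lemmas 2.1(a) and 2.2, the last bracket has mean $O(ER)$ and is uniformly $O_P(ER)$. This proves (c). □

Consequently, under Assumption 4, every finite bound or limit obtained below for an inefficiency also holds for the $L^2$ loss, with the infimum taken over $\lambda\ge\lambda_n$.

## 3. ASYMPTOTIC PROPERTIES OF THE DISCREPANCY PRINCIPLE

We begin by characterising the successful levels. They may depend on the data in any way.

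**THEOREM 3.1.** *Suppose that Assumptions 1–3 hold. Let $\tau_n$ be any real random variables, and put $\hat\lambda=\hat\lambda(\tau_n)$ and $\Delta_n=\tau_n-n^{-1}\|\varepsilon\|^2$.*

*(a) $\hat\lambda$ is weakly ao if and only if $\Delta_n=O_P(R^*)$.*

*(b) $\hat\lambda/\lambda_D\to1$ in probability if and only if $\Delta_n=o_P(R^*)$. In that case $\mathcal I(\hat\lambda)=I_{D/R}+o_P(1)$.*

*(c) If $p>4$, then $E[R(\hat\lambda)]\lesssim R^*+E|\Delta_n|$.*

PROOF: By (2.4) and Lemma 2.2 with $\eta=1/6$, we have $|nD-\|\varepsilon\|^2-\Psi|\le H/2+5Z$. Hence

$$|\Psi(\hat\lambda)|\le n|\Delta_n|+H(\hat\lambda)/2+5Z.$$

This is clear when $D(\hat\lambda)=\tau_n$. It also holds when $\hat\lambda=\infty$, since then $D(\infty)\le\tau_n$ and $\Psi(\infty)>0$, and symmetrically when $\hat\lambda=0$. Lemma 2.1(c) now gives

$$nR(\hat\lambda)\lesssim H(\hat\lambda)+Z\lesssim k_n+n|\Delta_n|+Z.$$

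This proves sufficiency in (a). It also proves (c), because $EZ=O(1)$ when $p>4$.

Conversely, let $\hat\lambda$ be weakly ao. By (2.5) and Lemma 2.1(b), $H(\hat\lambda)=O_P(k_n)$, and $0<\hat\lambda<\infty$ with probability tending to $1$. On that event $D(\hat\lambda)=\tau_n$, so

$$n\Delta_n=\Psi(\hat\lambda)+o_P(k_n).\tag{3.1}$$

As $|\Psi|\le2H$, this proves (a).

For (b), Lemma 2.1 gives $B(\lambda_D)=T(\lambda_D)\approx\lambda_D^{-\alpha}\approx k_n$. In particular $I_{D/R}=O(1)$. Since $0\le\lambda B'\le2B$, Lemma 2.1(d) shows that on $[\lambda_D/2,2\lambda_D]$

$$\lambda\Psi'=\lambda B'+2\sum a_\nu^2(1-a_\nu)\approx k_n.$$

Because $\Psi$ is increasing, we conclude that

$$\lambda/\lambda_D\to1\quad\text{if and only if}\quad\Psi(\lambda)=o(k_n),\tag{3.2}$$

and likewise in probability. Either condition in (b) makes $\hat\lambda$ weakly ao, by (a) or by $|d\log ER/d\log\lambda|\le2$. So (3.1) and (3.2) give the equivalence. The last assertion follows from (2.5) and the same derivative bound. □

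The next two theorems concern $\lambda_D$. They involve only first and second moments, so they also hold for uncorrelated errors. Theorem 3.1(b) transfers their conclusions about inefficiency to every level with $\Delta_n=o_P(R^*)$.

**THEOREM 3.2.** *Suppose that Assumptions 1–3 hold and the spectrum is regular. Then*

$$\limsup_{n\to\infty}I_{D/R}\le C_r.$$

*If also Assumption 4 holds and $f_0\in W_2$, then*

$$I_{D/R}\to c_r,\qquad\frac{\lambda_D}{\lambda_R}\to\Big(\frac{2r(r+1)}{r-1}\Big)^{r/(2r+1)}.$$

PROOF: The function $\varphi(t)=(1+\alpha)t^2+(1-\alpha)t^{-\alpha}$ has a unique minimiser $t_r<1$. It satisfies

$$t_r^{2+\alpha}=\frac{r-1}{2r(r+1)},\qquad\varphi(t_r)=(1-\alpha)(1+\alpha/2)t_r^{-\alpha}=\frac2{c_r}.$$

Consequently

$$\inf_{t>0}\big[(1+\alpha)\min\{1,t^2\}+(1-\alpha)t^{-\alpha}\big]=\min\{2/c_r,1+\alpha\}=2/C_r.\tag{3.3}$$

Put $N=N_1(\lambda_D)$ and $t=\lambda_R/\lambda_D$. By Lemma 2.1(b), the regular asymptotics apply at both parameters. Since $B(\lambda_D)=T(\lambda_D)\sim(1+\alpha)N$,

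$$k_n=B(\lambda_R)+N_2(\lambda_R)\ge(1-o(1))N\big[(1+\alpha)\min\{1,t^2\}+(1-\alpha)t^{-\alpha}\big].$$

By (2.1), $I_{D/R}=2N/k_n$, and the first assertion follows from (3.3).

If $f_0\in W_2$, Lemma 2.3(a) gives $B\sim n\lambda^2\sum\gamma_\nu^2f_\nu^2$ for small $\lambda$. So $nER(t\lambda_D)\sim N\varphi(t)$, both for $t=t_r$ and for $t=\lambda_R/\lambda_D$. Minimality of $\lambda_R$ forces $\lambda_R/\lambda_D\to t_r$, and both limits follow. □

**THEOREM 3.3.** *Suppose that Assumptions 1–4 hold.*

*(a) If $f_0\in W_2$, then $\lambda_D>2\lambda_R$ for all sufficiently large $n$.*

*(b) If (2.3) holds, then $f_0$ can be chosen in $\bigcap_{\beta<2}W_\beta$ so that $\lambda_D/\lambda_R\to0$ along a subsequence. If the spectrum is regular, then also $I_{D/R}\to2r/(r+1)$ along this subsequence, and so $C_r$ cannot be reduced.*

PROOF: (a) At $\lambda_R$ the risk is stationary, so $\lambda_RB'(\lambda_R)=2\sum a_\nu(1-a_\nu)^2$. Concavity in $\lambda^2$ and Lemma 2.3(a) give

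$$\tfrac12\lambda_RB'(\lambda_R)\ge\tfrac13\big(B(2\lambda_R)-B(\lambda_R)\big)\sim\tfrac14B(2\lambda_R).$$

Write $z_\nu=n\lambda_R/\lambda_{\nu n}$, omitting zero eigenvalues, which contribute nothing to the following sums. Then

$$B(2\lambda_R)\le(1+o(1))\sum\frac{4z_\nu}{(1+z_\nu)^3},\qquad T(2\lambda_R)\ge\sum\frac{1+4z_\nu}{(1+2z_\nu)^2}.$$

For $z>0$,

$$(1+4z)(1+z)^3-4z(1+2z)^2=4z^4+(1+3z)(1-z^2)>0.$$

So the ratio of corresponding terms is less than $1$. It tends to $0$ at both ends of $(0,\infty)$, and hence its supremum is less than $1$. Thus $\Psi(2\lambda_R)<0$ for large $n$.

(b) Choose eigenvalues $\omega_j=\gamma_{\nu_j}$ with $\omega_1\ge2$ and $\omega_{j+1}\ge\omega_j^2$. Let $f_{\nu_j}^2=u_j=j!/\omega_j^2$, and let all other coefficients vanish. Then $f_0\in W_\beta$ for every $\beta<2$, and Assumption 3 holds by (2.3).

Uniformly for $j^{1/5}\le x\le j^{1/3}$,

$$b_\infty^2(x/\omega_j)\sim u_j.\tag{3.4}$$

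Indeed, the $j$th term is $u_jx^2/(1+x)^2$, the earlier terms total at most $2u_jx^2/j$, and the later ones total $o(u_j)$.

Put $\tilde\lambda=j^{1/4}/\omega_j$, and choose $n=n_j$ so that

$$nu_j\sim\sum_\nu\big[2(1+\tilde\lambda\gamma_\nu)^{-1}-(1+\tilde\lambda\gamma_\nu)^{-2}\big]\approx\tilde\lambda^{-\alpha}.$$

Since $u_j=o(\tilde\lambda)$, we have $\tilde\lambda/\bar\lambda\to\infty$. So (2.2), (3.4) and Lemma 2.3(a) give $B(\tilde\lambda)\sim T(\tilde\lambda)\sim nu_j$.

Evaluating the risk at $j^{1/3}/\omega_j$ gives $k_n\le(1+o(1))nu_j$. As $N_2(\lambda_R)\le k_n$, it follows that $\lambda_R\gtrsim\tilde\lambda$. Then (3.4) and monotonicity give $B(\lambda_R)\ge(1-o(1))nu_j$. Therefore $k_n\sim nu_j$ and $N_2(\lambda_R)=o(\tilde\lambda^{-\alpha})$, so $\lambda_R/\tilde\lambda\to\infty$.

By (3.2), $\lambda_D\sim\tilde\lambda$. In the regular case, $I_{D/R}\sim2N_1(\tilde\lambda)/T(\tilde\lambda)\to2/(1+\alpha)$. □

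We close this section with the customary level. The next result is an exact form, for each individual signal, of the $n^{-1/2}$ barrier discussed in [3, 4, 18].

**THEOREM 3.4.** *Suppose that Assumptions 1–3 hold, and that the errors have a common fixed distribution with $0<\operatorname{Var}\varepsilon_1^2<\infty$. Then $\hat\lambda(\sigma^2)$ is weakly ao if and only if $R^*\gtrsim n^{-1/2}$. If $R^*=o(n^{-1/2})$, as is the case for fixed $f_0\in W$, then $\mathcal I(\hat\lambda(\tau_n))\to\infty$ in probability for every level $\tau_n$ independent of the errors.*

PROOF: The variable $n^{1/2}(n^{-1}\|\varepsilon\|^2-\sigma^2)$ has a non-degenerate normal limit. The first assertion therefore follows from Theorem 3.1(a).

By (2.5) and Lemma 2.1(b), for each $C$ there is $C'$ such that $\mathcal I\le C$ implies $|\Delta_n|\le C'R^*$, outside an event of probability $o(1)$. The normal approximation is uniform over intervals. Conditioning on $\tau_n$, we see that $\Pr(|\Delta_n|\le C'R^*)\to0$ if $R^*=o(n^{-1/2})$.

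Finally, let $f_0\in W$. Then $k_n\lesssim\bar\lambda^{-\alpha}$, by the remark after (2.3) when $\bar\lambda\ge\lambda_n$ and by Assumption 3 otherwise. Thus $R^*\lesssim n^{-r/(r+1)}=o(n^{-1/2})$. □

## 4. ASYMPTOTIC PROPERTIES OF GML AND OF THE CALIBRATED ESTIMATE

Let $\hat\lambda_M$ minimise $M$ over $[\lambda_n,\infty]$. Define

$$\Gamma=\sum(a_\nu-1-\log a_\nu)\ge0,\qquad\Phi=J+\Gamma,\qquad q=\frac{2r+1}{r+1}<2.$$

We abbreviate $B(\hat\lambda_M)$ to $B_M$ and $B(\lambda_R)$ to $B_R$.

Part (c) of the following lemma explains why GML is a suitable pilot for every signal. Its squared bias is at most of the order of the minimum risk. Its degrees of freedom may be much larger than $k_n$, but they are $o(k_n^2)$, and only their square root enters the error of $\hat\tau$.

**LEMMA 4.1.** *Under Assumptions 1–3:*

*(a) $\Gamma\lesssim\lambda^{-\alpha}$ on $[\lambda_n,1]$, and $\Phi\gtrsim H$ on $[\lambda_n,\infty]$. For a regular spectrum, $\Gamma\sim(r-1)N_1$ for small $\lambda$.*

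*(b) For any non-random sequence $\lambda\ge\lambda_n$ with $B(\lambda)=o(n)$,*

$$\Phi(\hat\lambda_M)\le\Phi(\lambda)+o_P\big(H(\lambda)+H(\hat\lambda_M)\big).\tag{4.1}$$

*In particular, $\Phi(\hat\lambda_M)\le(1+o_P(1))\Phi(\lambda)$.*

*(c) With probability tending to $1$, $B_M\lesssim k_n$ and $N_1(\hat\lambda_M)\lesssim k_n^q$. Also $\hat\lambda_M\to0$ in probability.*

PROOF: Put

$$\Lambda(\lambda)=-\sum\log a_\nu=\Gamma+N_1-m=\int_\lambda^\infty(N_1(t)-m)\,\frac{dt}t.$$

Assumption 2 gives $N_1(t)-m\lesssim1/t$, and hence $\Lambda\lesssim\lambda^{-\alpha}$ on $[\lambda_n,1]$. In the regular case, splitting the integral at $\lambda^{1/2}$ gives $\Lambda\sim rN_1$ for small $\lambda$. Since $a-1-\log a\ge(1-a)^2/2$ on $(0,1]$, we have $\Phi\ge B+(N_2-m)/2\gtrsim H$. This proves (a). It also shows that $\Lambda\lesssim H$ and $\Lambda=o(n)$ on $[\lambda_n,\infty]$.

Let $S=y^T(I-A)y$. By Lemma 2.2, uniformly in $\lambda$,

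$$S=\|\varepsilon\|^2+J+2X_1-Q_1=\|\varepsilon\|^2+J-N_1+o_P(H).\tag{4.2}$$

Here $n^{-1}\|\varepsilon\|^2\to1$ in probability and $B\le J\lesssim(nB)^{1/2}$. So $S(\lambda)/n\to1$ in probability for the sequence in (b), while $S(\hat\lambda_M)/n\ge1-o_P(1)$. The inequality $M(\hat\lambda_M)\le M(\lambda)$ reads

$$(n-m)\log\big(S(\hat\lambda_M)/S(\lambda)\big)\le\Lambda(\lambda)-\Lambda(\hat\lambda_M).$$

Hence $S(\hat\lambda_M)/n\to1$ in probability, and the mean value theorem gives

$$S(\hat\lambda_M)-S(\lambda)\le(1+o_P(1))\big(\Lambda(\lambda)-\Lambda(\hat\lambda_M)\big).$$

Substituting (4.2) proves (4.1), and the rest of (b) follows from $\Phi\gtrsim H$.

If $\hat\lambda_M\le\lambda_R$, then $B_M\le k_n$. Otherwise (4.1) with $\lambda=\lambda_R$ gives

$$B_M-B_R\le2\big(J(\hat\lambda_M)-J(\lambda_R)\big)\le2\Gamma(\lambda_R)+o_P(k_n+B_M).$$

Since $\Gamma(\lambda_R)\lesssim k_n$, the bound on $B_M$ follows. Lemma 2.1(a) then shows that $\hat\lambda_M\to0$ in probability.

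Finally let $t=k_n^{-r^2/(r+1)}<1$, so that $(t\lambda_R)^{-\alpha}\lesssim k_n^q$. If $t\lambda_R<\lambda_n$, then $N_1(\hat\lambda_M)\le N_1(\lambda_n)\lesssim k_n^q$. Otherwise we use the inequality

$$a_\nu(t\lambda)=\frac{ta_\nu}{1-a_\nu+ta_\nu}\le ta_\nu+a_\nu^2,$$

which holds because $(t+a)(1-a+ta)=t+a\,[(1-t)(1-a)+t^2]\ge t$. As $n\lesssim k_n^{2r+1}$ by Lemma 2.1(a),

$$J(t\lambda_R)\le tJ(\lambda_R)+B_R\lesssim t(nk_n)^{1/2}+k_n\lesssim tk_n^{r+1}+k_n\lesssim k_n^q.$$

Thus $\Phi(t\lambda_R)\lesssim k_n^q$, and (a) and (b) complete the proof. □

**THEOREM 4.1.** *Suppose that Assumptions 1–4 and (2.3) hold. Then $\hat\lambda_M\approx\bar\lambda$ with probability tending to $1$. Moreover, $\hat\lambda_M/\lambda_R\to0$ and $\mathcal I(\hat\lambda_M)\to\infty$ in probability.*

PROOF: By Lemmas 2.3(b) and 4.1, with probability tending to $1$,

$$n\hat\lambda_M+\hat\lambda_M^{-\alpha}\lesssim\Phi(\hat\lambda_M)\lesssim\Phi(\bar\lambda)\lesssim n\bar\lambda=\bar\lambda^{-\alpha}.$$

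This gives the first assertion. For each fixed $t$ we have $B(t\bar\lambda)=o(n\bar\lambda)$ and $N_2(t\bar\lambda)\lesssim t^{-\alpha}\bar\lambda^{-\alpha}$. Taking $t$ large shows that $k_n=o(\bar\lambda^{-\alpha})$. Hence $N_2(\hat\lambda_M)/k_n\to\infty$ in probability, which implies the other two assertions. □

Theorems 3.4 and 4.1 show that, under their hypotheses, neither classical estimate is weakly ao for any $f_0\in W$ with $Pf_0\ne0$. Their combination (1.3) behaves quite differently.

**THEOREM 4.2.** *Suppose that Assumptions 1–3 hold with $p\ge4$.*

*(a) The estimate $\hat\lambda_{DM}$ is weakly ao.*

*Suppose further that Assumption 4 and (2.3) hold.*

*(b) If $f_0\in W_{4/3}$, then $\hat\lambda_{DM}/\lambda_D\to1$ in probability.*

*(c) If the spectrum is regular, then $\mathcal I(\hat\lambda_{DM})\le C_r+o_P(1)$. No smaller constant is valid for all $f_0\in W$ with $Pf_0\ne0$.*

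PROOF: Put $V=2Q_1-Q_2-T$. Since $\operatorname{tr}(I-A)^2=n-T$, (2.4) gives

$$n\hat\tau-\|\varepsilon\|^2=\frac n{n-T}\Big[B+2X_2-V+T\big(n^{-1}\|\varepsilon\|^2-1\big)\Big],$$

with the right hand side evaluated at $\hat\lambda_M$. There $T=o(n)$, and $X_2=o_P(k_n)$ by Lemmas 2.2 and 4.1(c). As $T\le n$, the last term in the bracket is $O_P(T^{1/2})=O_P(k_n^{q/2})$.

It remains to bound $V(\hat\lambda_M)$. By Lemma 4.1(c), there is $c>0$ such that $\hat\lambda_M\ge\kappa=\max\{\lambda_n,ck_n^{-qr}\}$ with probability tending to $1$. The variable $\lambda V'(\lambda)$ is a centred quadratic form with matrix $-2A(I-A)^2$. As $p\ge4$, its variance is $O(N_1-m)$. This is $O(\lambda^{-\alpha})$ on $[\lambda_n,1]$ and $O(1/\lambda)$ for $\lambda>1$. Therefore

$$E\sup_{\lambda\ge\kappa}|V|\le E|V(\infty)|+\int_\kappa^\infty E|\lambda V'|\,\frac{d\lambda}\lambda\lesssim\kappa^{-\alpha/2}\lesssim k_n^{q/2}.$$

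Since $q<2$, we have shown that

$$n\hat\tau-\|\varepsilon\|^2=B_M+o_P(k_n).\tag{4.3}$$

Part (a) follows from Lemma 4.1(c) and Theorem 3.1(a). Combining (4.3) with (3.1) and (2.5), we also obtain

$$\begin{aligned}B(\hat\lambda_{DM})&=B_M+T(\hat\lambda_{DM})+o_P(k_n),\\ nR(\hat\lambda_{DM})&=B_M+2N_1(\hat\lambda_{DM})+o_P(k_n).\end{aligned}\tag{4.4}$$

Note that $\hat\lambda_{DM}\ge\hat\lambda_M$, because $\hat\tau\ge D(\hat\lambda_M)$.

In case (b), Lemma 2.3(a) and Theorem 4.1 give $B_M=O_P(n\bar\lambda^{4/3})=O_P(n^{(3-r)/(3r+3)})$. For $r>1$ this exponent is less than $1/(2r+1)$. So $B_M=o_P(k_n)$, and Theorem 3.1(b) applies.

For (c), put $N=N_1(\hat\lambda_{DM})$ and $t=\lambda_R/\hat\lambda_{DM}$. By Theorem 4.1, $\hat\lambda_M/\lambda_R\to0$ in probability. Using concavity of $B$ in $\lambda^2$ when $t\le1$, and monotonicity when $t>1$, we get

$$B_R-B_M\ge(1-o_P(1))\min\{1,t^2\}\big(B(\hat\lambda_{DM})-B_M\big).$$

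By (4.4) and (3.3), and since $C_r>1$,

$$k_n+o_P(k_n)\ge B_M+N\big[(1+\alpha)\min\{1,t^2\}+(1-\alpha)t^{-\alpha}\big]\ge\frac{B_M+2N}{C_r}.$$

The second line of (4.4) gives the bound. The two values in (1.2) are attained by the functions in Theorems 3.2 and 3.3(b). These lie in $W_{4/3}$, so sharpness follows from (b) and Theorem 3.1(b). □

For rougher signals GML can overlook an isolated high-frequency component, which then inflates $\hat\tau$. The last theorem gives the exact price. Define $G_r$ by

$$\frac1{G_r}=\min_{x>0}\chi(x),\qquad\chi(x)=\frac{x^2}{(1+x)^2}+\alpha(1-\alpha)\Big(\frac{x_*}x\Big)^\alpha,\qquad x_*=\frac1{r-1}.$$

For example, $G_4=4.15\ldots$.

**THEOREM 4.3.** *Suppose that Assumptions 1–3 hold with $p\ge4$, and that the spectrum is regular with $r\ge3$. Then*

$$\mathcal I(\hat\lambda_{DM})\le G_r+o_P(1).$$

*If (2.3) holds, no smaller constant is valid for all sequences of signals satisfying Assumption 3.*

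PROOF: Write $G=G_r$ and $\psi(x)=x^{2+\alpha}/(1+x)^3$. Then $x^{1+\alpha}\chi'(x)=2\psi(x)-\psi(x_*)$. The logarithmic derivative $x\psi'/\psi=2+\alpha-3x/(1+x)$ is decreasing, and it is at least $2-2\alpha\ge4/3$ on $(0,x_*]$. Also $\chi(x_*)=\alpha<1=\chi(\infty)$. So $\chi$ is minimised at a point $x_*/\xi$, where $\xi>1$ and $2\psi(x_*/\xi)=\psi(x_*)$. Moreover,

$$\xi^2\le2^{3/2}<3\le r<G.$$

For $a\in[0,1]$ put $\tilde a=\xi a/(1+(\xi-1)a)$, so that $\tilde a_\nu(\lambda)=a_\nu(\xi\lambda)$. The function $a^2+\alpha\xi^\alpha(1-\tilde a)$ is convex in $a$. At $a=x_*/(\xi+x_*)$ we have $\tilde a=\alpha$, so the function equals $1/G$ there. Its derivative vanishes at that point because $2\psi(x_*/\xi)=\psi(x_*)$. Hence it is at least $1/G$ on $[0,1]$.

With $w=G\alpha\xi^\alpha>1$, this says that

$$z^2\le Ga^2+w(z-\tilde a)\tag{4.5}$$

holds for $z=1$. It also holds for $z=\tilde a$, since $\tilde a\le\xi a$. By convexity it holds for all $z\in[\tilde a,1]$.

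By (4.4), it suffices to bound $U=B_M+2N_1(\hat\lambda_{DM})$. There are three cases.

First let $\hat\lambda_M\ge\xi\lambda_R$. Take $a=a_\nu(\lambda_R)$ and $z=a_\nu(\hat\lambda_M)$ in (4.5), multiply by $g_{\nu n}^2$ and sum. In this case $H(\hat\lambda_M)=O_P(k_n)$, so (4.1) with $\lambda=\xi\lambda_R$ and Lemma 4.1(a) give

$$\begin{aligned}B_M&\le GB_R+w\big(J(\hat\lambda_M)-J(\xi\lambda_R)\big)\\&\le GB_R+w(r-1)\big(\xi^{-\alpha}N_1(\lambda_R)-N_1(\hat\lambda_M)\big)+o_P(k_n).\end{aligned}$$

Here $w(r-1)\xi^{-\alpha}=G(1-\alpha)$ and $w(r-1)\ge2$. Since $\hat\lambda_{DM}\ge\hat\lambda_M$, we get $U\le Gk_n+o_P(k_n)$.

Next let $\hat\lambda_M<\xi\lambda_R$ and $\hat\lambda_{DM}\ge\lambda_R$. As $2/(1-\alpha)\le3$,

$$U\le\xi^2B_R+2N_1(\lambda_R)\le(3+o(1))k_n.$$

Lastly, if $\hat\lambda_{DM}<\lambda_R$, then (4.4) gives $U\le2B(\hat\lambda_{DM})+o_P(k_n)\le2k_n+o_P(k_n)$. The upper bound is proved.

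For sharpness, note from Lemma 2.1(d) that $\sum a_\nu(1-a_\nu)^2\gtrsim\sum(1-a_\nu)$ on $[\lambda_n,c]$. So for each such $\lambda$ there is a $\nu$ with $a_\nu(1-a_\nu)\gtrsim1$, that is, with $\lambda_{\nu n}\approx n\lambda$. In particular $\lambda_{1n}\approx n$, and we can choose $\nu=\nu(n)$ so that $\mu=\lambda_{\nu n}/n\approx(\lambda_n\bar\lambda)^{1/2}$.

Fix $\zeta\in(0,1)$ and put $\Theta=r\ell(x_*\mu)^{-\alpha}$. Let $g_{1n}^2=n$ and $g_{\nu n}^2=\zeta\Theta$, and let the other coefficients vanish. For $\lambda\le\bar\lambda$, the first component contributes $O(n\bar\lambda)=o(\Theta)$ to $B$ and $J$. Evaluating the risk at $\mu x_*/\xi$ gives $k_n\le(1+o(1))\Theta/G$, so Assumption 3 holds. Also $\Phi(\bar\lambda)\le(\zeta+o(1))\Theta$.

Now let $x=\hat\lambda_M/\mu$. The weighted arithmetic–geometric mean inequality gives $(1-\alpha)(x_*/x)^\alpha\ge1/(1+x)$. Hence

$$\frac{\Phi(\hat\lambda_M)}\Theta\ge\frac{\zeta x}{1+x}+(1-o_P(1))(1-\alpha)\Big(\frac{x_*}x\Big)^\alpha\ge\zeta+\frac{1-\zeta-o_P(1)}{1+x}.$$

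Lemma 4.1(b) with $\lambda=\bar\lambda$ forces $x\to\infty$ in probability. Therefore $B(\hat\lambda_{DM})\ge B_M\ge(\zeta-o_P(1))\Theta$, and $\mathcal I(\hat\lambda_{DM})\ge\zeta G-o_P(1)$. As $\zeta<1$ is arbitrary, the proof is complete. □

For $1<r<3$, Theorem 4.2(a) still gives weak asymptotic optimality for every signal satisfying Assumption 3, and Theorem 4.2(c) gives the best constant on $W$. We have not determined the best constant over all signals in that range.
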